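# Tilted half-spaces in the modified two-step extragradient method: convergence for smooth problems and cycles for nonsmooth ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inertial method of Yordsorn, Kumam and ur Rehman (Carpathian J. Math. 36 (2020), 313–330), the inertial term enters the normal vector of the half-space. The half-space therefore need not contain any solution, and we ask whether the method converges nevertheless. Consider a solvable pseudomonotone equilibrium problem in a real Hilbert space, with the usual convexity and weak semicontinuity. If the gradient of the bifunction in its second argument is jointly $L$-Lipschitz, we prove weak convergence for every inertial sequence $0\le\alpha_n\le\alpha$, with $\alpha$ arbitrarily large, provided the step size satisfies $\lambda L\le 1/(\alpha+10)$. For variational inequalities, $2\sqrt2\,\lambda L+3\alpha\le1$ also suffices. Without differentiability the published convergence theorem is false. For any step size and any Lipschitz-type constants, we construct a strongly pseudomonotone problem in $\mathbb R^3$ on which the method has the same nonconstant periodic orbit for all positive inertial sequences.

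*Key words and phrases.* Extragradient method, inertia, equilibrium problem, variational inequality, pseudomonotonicity, periodic orbit.

## 1. Introduction

Equilibrium problems [3] give a common framework for variational inequalities, saddle point problems and Nash games. When the bifunction is only pseudomonotone, they are usually solved by descendants of the extragradient method. Popov's variant [12] needs one operator evaluation per iteration, and Lyashko and Semenov [7] extended it to bifunctions. Censor, Gibali and Reich [5] replaced one of the two projections of the extragradient method by a projection onto a half-space containing the feasible set $C$. Malitsky and Semenov [8] did the same for Popov's method.

Inertia adds a term $\alpha_n(x_n-x_{n-1})$ to the current iterate. The weak convergence theorems known to us restrict this term. For example, they keep $\alpha_n$ nondecreasing and below $1/3$ [1], compensate for it by relaxation [4, 9], use it only at alternate steps [13], or require summability [6].

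Yordsorn, Kumam and ur Rehman [14] combined the two-step, half-space and inertial techniques in Algorithm 1 below. Their Theorem 3.1 asserts weak convergence under a Lipschitz-type condition, for nondecreasing $0\le\alpha_n\le\alpha<\sqrt5-2$ and
$$0<\lambda\le\frac{1-4\alpha-\alpha^2}{2c_2(1-\alpha)^2+4c_1(1+\alpha+\alpha^2+\alpha^3)}.\tag{1.1}$$
Their method has an unusual feature. The point $y_n$ is computed from $x_n$, but the half-space $H_n$ is built from the extrapolated point $w_n$, so it is tilted by the inertial term. The proof in [14] uses $C\subset H_n$, and this inclusion can fail. Take $C=\mathbb R$, $f(x,y)=x(y-x)$, $x_{-1}=x_0=y_0=1$, $\lambda<1/2$ and $\alpha_1>0$. Then $H_1=[1-2\lambda,\infty)$, which excludes the solution $0$.

In this paper we ask what the method does with its tilted half-spaces. The multiplier of the half-space turns out to replace $\alpha_n$ by an *effective* parameter $\beta_n$, which may have either sign.

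For solvable problems with a smooth bifunction (Assumptions 1 and 2), the tilt acts as a brake. Every sequence $0\le\alpha_n\le\alpha$ is admissible when $\lambda L\le1/(\alpha+10)$, with no monotonicity, relaxation or summability. If $C$ is affine and $\lambda L\le1/10$, even unbounded sequences are admissible (Theorem 3.1). For variational inequalities we also obtain the range $2\sqrt2\,\lambda L+3\alpha\le1$, which contains (1.1) whenever $4c_1c_2\ge L^2$ (Theorem 3.2). These are stability results, and we make no claim of acceleration.

For nonsmooth bifunctions, $\beta_n$ can be large and negative, and the method can cycle however small the step size and the positive inertial parameters are (Theorem 4.1).

The weights in our convergence proof follow an idea of Attouch and Cabot [2], applied here to parameters that change sign and depend on the iterates. The energy function is modelled on those of [8, 9].

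Section 2 collects definitions. Section 3 states the algorithm and proves the convergence theorems, and Section 4 constructs the periodic orbit.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, with metric projection $P_C$ and normal cone $N_C$. Let $f:C\times\mathbb H\to\mathbb R$.

**Definition 2.1.** The solution set $EP(f,C)$ consists of the points $p\in C$ with $f(p,y)\ge0$ for all $y\in C$.

**Definition 2.2.** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;

(iii) of *Lipschitz type* [10] if $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$.

Here $x,y,z$ range over $C$.

**Lemma 2.1** ([11]). *Let $S\subset\mathbb H$ be nonempty. If $\lim\|y_n-p\|$ exists for every $p\in S$ and every weak sequential cluster point of $\{y_n\}$ lies in $S$, then $\{y_n\}$ converges weakly to a point of $S$.*

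## 3. The algorithm and its convergence for smooth bifunctions

**Assumption 1.**

- $A_1$. $f(x,x)=0$ on $C$, and $f$ is pseudomonotone.
- $A_2$. $f$ is of Lipschitz type with constants $c_1,c_2>0$.
- $A_3$. $\limsup f(z_n,y)\le f(z,y)$ whenever $y,z_n\in C$ and $z_n\rightharpoonup z$.
- $A_4$. $f(x,\cdot)$ is convex and continuous on $\mathbb H$ for each $x\in C$.

**Algorithm 1** ([14], with the stopping test omitted). Choose $x_{-1},x_0\in\mathbb H$, $y_0\in C$, $\lambda>0$ and $\alpha_n\ge0$. For $n\ge0$ compute
$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
x_{n+1}&=\operatorname*{arg\,min}_{y\in H_n}\{\lambda f(y_n,y)+\tfrac12\|w_n-y\|^2\},\\
y_{n+1}&=\operatorname*{arg\,min}_{y\in C}\{\lambda f(y_n,y)+\tfrac12\|x_{n+1}-y\|^2\}.
\end{aligned}$$
Here $H_0=C$ and, for $n\ge1$,
$$H_n=\{z:\langle w_n-\lambda v_{n-1}-y_n,\,z-y_n\rangle\le0\},\qquad v_{n-1}\in\partial f(y_{n-1},\cdot)(y_n).$$

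**Assumption 2.** Each $f(x,\cdot)$ is Fréchet differentiable, with gradient $\nabla f(x,\cdot)$. There is $L>0$ such that
$$\|\nabla f(x,y)-\nabla f(\tilde x,\tilde y)\|\le L\max\{\|x-\tilde x\|,\|y-\tilde y\|\}$$
for all $x,\tilde x\in C$ and $y,\tilde y\in\mathbb H$.

Throughout this section both assumptions hold, $EP(f,C)\ne\emptyset$, and $\mu:=\lambda L<1$. We write
$$\begin{gathered}
d_n=x_n-x_{n-1},\quad \delta_n=y_n-y_{n-1},\quad D_n=\|\delta_n\|,\quad r_n=x_{n+1}-y_n,\\
g_n=\lambda\nabla f(y_{n-1},y_n),\quad u_n=\nabla f(y_n,x_{n+1}),\quad e_n=\lambda u_n-g_n,\\
\nu_n=x_n-g_n-y_n,\quad m_n=\nu_n+\alpha_nd_n,\quad q_n=\delta_n+\nu_n=r_{n-1}-g_n,\quad Q_n=\|q_n\|.
\end{gathered}$$
The vector $m_n$ is the normal of $H_n$. Optimality of $y_n$ gives $\nu_n\in N_C(y_n)$, and hence
$$\langle\nu_n,\delta_n\rangle\ge0\ge\langle\nu_{n-1},\delta_n\rangle,\qquad \langle q_n,\delta_n\rangle\ge D_n^2,\qquad D_n\le Q_n.\tag{3.1}$$
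We also use the identities $d_{n+1}=\delta_n+r_n-r_{n-1}$ and $x_n-y_n=r_{n-1}-\delta_n$.

Optimality of $x_{n+1}$ provides a multiplier $\theta_n\ge0$ with
$$\lambda u_n+x_{n+1}-w_n+\theta_nm_n=0,\qquad\langle m_n,r_n\rangle\le0,\qquad\theta_n\langle m_n,r_n\rangle=0.\tag{3.2}$$
If $m_n=0$, we take $\theta_n=1$. The *effective inertial parameter* is
$$\beta_n=(1-\theta_n)\alpha_n\le\alpha_n.$$

**Lemma 3.1.** *For $n\ge2$ the following hold.*

(i) $d_{n+1}=\beta_nd_n-\lambda u_n-\theta_n\nu_n$.

(ii) $\|r_n\|^2\le-\langle r_n,e_n\rangle$ *and* $\|r_n\|\le\|e_n\|\le\mu D_n$.

(iii) *If $\|m_n\|\ge\frac12\alpha_nD_n$, then $|\beta_n|\le2\mu$.*

(iv) $\langle d_n,\delta_n\rangle\ge D_n^2-\mu D_{n-1}D_n$.

(v) $\lambda f(y_n,y)\ge\langle x_n-y_n,y-y_n\rangle-\mu D_n\|y-y_n\|$ *for all $y\in C$.*

*Proof.* Part (i) is a rearrangement of (3.2). Since $w_n=y_n+g_n+m_n$, (3.2) also gives
$$r_n+e_n=(1-\theta_n)m_n,\qquad(1-\theta_n)\langle m_n,r_n\rangle\le0.$$
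Therefore $\|r_n\|^2\le-\langle r_n,e_n\rangle$ and
$$\|r_n\|^2+(1-\theta_n)^2\|m_n\|^2\le\|e_n\|^2.$$
Assumption 2 gives $\|e_n\|\le\mu\max\{D_n,\|r_n\|\}$, and $\mu<1$, so (ii) follows. We also get $|\beta_n|\,\|m_n\|\le\alpha_n\mu D_n$, which proves (iii).

Put $\tilde g_n=\lambda\nabla f(y_n,y_n)$, so that $\|\tilde g_n-g_n\|\le\mu D_n$. We have
$$d_n=\delta_n+(\nu_n-\nu_{n-1})+(g_n-\tilde g_{n-1})+(\tilde g_{n-1}-g_{n-1}).$$
The first two brackets have nonnegative inner product with $\delta_n$, by (3.1) and the convexity of $f(y_{n-1},\cdot)$. This proves (iv).

Finally, (v) follows from $\lambda f(y_n,y)\ge\langle\tilde g_n,y-y_n\rangle$ and $\langle\nu_n,y-y_n\rangle\le0$. □

Call a run of the algorithm *fast* if $D_n=O(t^n)$ for some $t\in(0,1)$.

**Lemma 3.2.** *Suppose that the run is fast, or that there is $A\ge0$ with*
$$2\sqrt2\,\mu+3A\le1\qquad\text{and}\qquad-2\mu\le\beta_n\le A\ \text{ for all large }n.$$
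*Then $\sum D_n^2<\infty$, and $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $EP(f,C)$. If $f$ is strongly pseudomonotone, they converge R-linearly in norm.*

*Proof.* Whenever $D_n\to0$, Lemma 3.1(ii) gives $x_n-y_n\to0$. Lemma 3.1(v) and $A_3$ then show that all weak sequential cluster points of $\{y_n\}$ are solutions. In a fast run both sequences converge R-linearly, so this case is settled. Assume the second hypothesis, and let all indices be large.

*Step 1: absorbing the inertia.* Put $T=A/(1-A)<1/2$ and
$$\tau_n=\sum_{j\ge n}\beta_n\beta_{n+1}\cdots\beta_j,\qquad\text{so that}\qquad\tau_n=\beta_n(1+\tau_{n+1}).$$
The series converges geometrically. Since $2\mu/(1-A)\le1/\sqrt2$, each map $\tau\mapsto\beta_j(1+\tau)$ sends $[-1,T]$ into $[-3/4,T]$. Thus $-3/4\le\tau_n\le T$.

The points $z_n=x_n+\tau_nd_n$ satisfy
$$z_{n+1}-z_n=(1+\tau_{n+1})(d_{n+1}-\beta_nd_n).$$
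Fix $p\in EP(f,C)$. Then $f(y_n,p)\le0$ by $A_1$. Convexity, followed by the descent inequality for $f(y_n,\cdot)$, gives
$$\langle u_n,p-y_n\rangle\le f(y_n,p)-f(y_n,x_{n+1})+\langle u_n,r_n\rangle\le f(y_n,p)+\tfrac L2\|r_n\|^2.$$
Since $\langle\nu_n,y_n-p\rangle\ge0$, Lemma 3.1(i) and (ii) yield
$$2\langle z_{n+1}-z_n,y_n-p\rangle\le\tfrac\lambda2f(y_n,p)+(1+T)\mu^3D_n^2.\tag{3.3}$$

*Step 2: the energy.* Define the affine function $\Phi_n(z)=\|z-p\|^2-\|z-y_n\|^2$. Put
$$E_n=\Phi_n(z_{n+1}),\qquad\rho_n=z_{n+1}-y_n=r_n+\tau_{n+1}d_{n+1}.$$
Then
$$E_n-E_{n-1}=2\langle z_{n+1}-z_n,y_n-p\rangle+2\langle\rho_{n-1},\delta_n\rangle-D_n^2.\tag{3.4}$$
Let $k_1=T+(1+T)\mu$, $k_2=T\mu$ and $k=k_1+k_2$, and set
$$S_n=k(k_1D_n^2+k_2D_{n-1}^2)\ge\mu^2D_n^2.$$
We claim that
$$E_n\ge-S_n,\qquad2\langle\rho_n,\delta_{n+1}\rangle\le\tfrac12D_{n+1}^2+2S_n.\tag{3.5}$$

If $\tau_{n+1}\ge0$, then $\|\rho_n\|\le k_1D_n+k_2D_{n-1}$. Hence $\|\rho_n\|^2\le S_n$, which gives both inequalities.

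If $\tau_{n+1}=-s<0$, then $z_{n+1}$ lies on the segment $[x_n,x_{n+1}]$. We have $\Phi_n(x_{n+1})\ge-\|r_n\|^2\ge-\mu^2D_n^2$. Lemma 3.1(v) with $y=p$ gives
$$\Phi_n(x_n)\ge\|y_n-p\|^2-2\mu D_n\|y_n-p\|\ge-\mu^2D_n^2.$$
Thus $E_n\ge-S_n$. Moreover, Lemma 3.1(ii) and (iv) give
$$2\langle\rho_n,\delta_{n+1}\rangle\le2(1+s)\mu D_nD_{n+1}-2sD_{n+1}^2\le2\mu^2D_n^2+\tfrac12(1-s)^2D_{n+1}^2.$$
This proves (3.5).

*Step 3: descent.* Put $\Gamma_n=E_n+2k^2D_n^2+2kk_2D_{n-1}^2$. By (3.3)–(3.5), $\Gamma_n\ge0$ and
$$\Gamma_n\le\Gamma_{n-1}-cD_n^2+\tfrac\lambda2f(y_n,p),\qquad c=\tfrac12-2k^2-(1+T)\mu^3.\tag{3.6}$$
The hypothesis on $A$ gives
$$1-2k=(1+T)\big(1-3A-2\mu(1+A)\big)\ge2(1+T)\mu(\sqrt2-1-A)>0,$$
and $A+\mu^2\le A+(1-3A)/8\le1/3$. Consequently
$$c\ge\tfrac12(1-2k)-(1+T)\mu^3\ge(1+T)\mu\big(\sqrt2-\tfrac43\big)>0.$$

It follows that $\sum D_n^2<\infty$, that $E_n$ converges, and that $\rho_n\to0$. Hence $\|z_{n+1}-p\|$ converges, and so does $\|y_n-p\|$. Lemma 2.1 gives weak convergence.

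In the strongly pseudomonotone case, $f(y_n,p)\le-\gamma\|y_n-p\|^2$. Then (3.6) gives constants $M,M'$ with
$$\Gamma_n\le M\big(\|y_n-p\|^2+D_n^2+D_{n-1}^2\big)\le M'(\Gamma_{n-2}-\Gamma_n).$$
So $\Gamma_n$ decays geometrically, and by (3.6) so do $\|y_n-p\|$ and $D_n$. □

It remains to control $\beta_n$. The danger is that the two terms of $m_n=\nu_n+\alpha_nd_n$ may nearly cancel, or may both be small.

**Lemma 3.3.** *Suppose that one of the following holds:*

(a) $0\le\alpha_n\le\alpha$ *and* $\mu\le1/(\alpha+10)$;

(b) $C$ *is affine and* $\mu\le1/10$.

*Then either the run is fast, or $|\beta_n|\le2\mu$ for all large $n$.*

*Proof.* From $q_n=r_{n-1}-g_n$, Lemma 3.1(ii) and Assumption 2 we obtain, for $n\ge3$,
$$\|q_{n+1}-q_n\|\le\mu\big(D_{n-1}+D_n+\max\{D_n,D_{n+1}\}\big).\tag{3.7}$$
Put $s_n=Q_n$ in case (a) and $s_n=D_n$ in case (b). In case (b), $\delta_n$ is the orthogonal projection of $q_n$ onto the subspace $C-C$. So in both cases
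$$|s_{n+1}-s_n|\le\mu\big(s_{n-1}+s_n+\max\{s_n,s_{n+1}\}\big).$$

Let $\kappa=1-4\mu\ge3/5$. If $s_n\ge s_{n-1}/2$, the last inequality implies $s_{n+1}\ge\kappa s_n$, and this persists by induction. Hence either $s_n<s_{n-1}/2$ for all $n\ge3$, and the run is fast, or $s_{n+1}\ge\kappa s_n$ for all large $n$. Assume the latter. We verify the hypothesis of Lemma 3.1(iii) for large $n$.

If $D_n\ge2\mu D_{n-1}$, then (3.1) and Lemma 3.1(iv) give
$$\langle m_n,\delta_n\rangle\ge\alpha_n\langle d_n,\delta_n\rangle\ge\tfrac12\alpha_nD_n^2,$$
as required. In case (b) this applies to all large $n$.

In case (a), suppose instead that $D_n<2\mu D_{n-1}$. Write $D=D_{n-1}>0$ and $Q=Q_{n-1}\ge D$, and note that $D_{n-2}\le Q/\kappa$. By (3.7),
$$\|\nu_n-q_{n-1}\|\le D_n+\|q_n-q_{n-1}\|\le(4\mu+\mu/\kappa)Q.$$
Thus $\langle\nu_n,q_{n-1}\rangle\ge(\kappa-\mu/\kappa)Q^2$. Also, by (3.1) and $d_n=\delta_{n-1}+r_{n-1}-r_{n-2}$,
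$$\langle d_n,q_{n-1}\rangle\ge D^2-\mu DQ-\frac\mu\kappa Q^2\ge\mu DQ-\Big(\mu^2+\frac\mu\kappa\Big)Q^2.$$
Combining these estimates,
$$\langle m_n,q_{n-1}\rangle\ge\alpha_n\mu DQ+\frac{Q^2}\kappa\big[\kappa^2-\mu-\alpha_n\mu(1+\mu\kappa)\big].$$
The bracket is at least $1-9\mu-(1-10\mu)(1+\mu)\ge0$. Therefore $\|m_n\|\ge\alpha_n\mu D\ge\frac12\alpha_nD_n$. □

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $EP(f,C)\neq\emptyset$. Suppose that either*

(a) $0\le\alpha_n\le\alpha$ *for some $\alpha<\infty$, and* $\lambda L\le\dfrac1{\alpha+10}$; *or*

(b) $C$ *is affine, the numbers $\alpha_n\ge0$ are arbitrary, and* $\lambda L\le\dfrac1{10}$.

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,C)$. In case (a), so does $\{w_n\}$. If $f$ is strongly pseudomonotone, the convergence is R-linear in norm.*

*Proof.* Apply Lemma 3.3, and then Lemma 3.2 with $A=2\mu$. This is allowed because $(2\sqrt2+6)/10<1$. For $w_n$, use $w_n-x_n=\alpha_nd_n$. □

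We turn to variational inequalities. Let $f(x,y)=\langle F(x),y-x\rangle$, where $F:C\to\mathbb H$ is $L$-Lipschitz. Then Assumption 2 and $A_4$ hold, and $A_2$ holds whenever $4c_1c_2\ge L^2$. For $n\ge1$, Algorithm 1 reads
$$x_{n+1}=P_{H_n}(w_n-\lambda F(y_n)),\qquad y_{n+1}=P_C(x_{n+1}-\lambda F(y_n)).$$
(The two projections are interchanged in the statement of [14, Corollary 3.1]. We keep the order given by the algorithm.)

**Theorem 3.2.** *Let $F$ be $L$-Lipschitz on $C$, and let $f(x,y)=\langle F(x),y-x\rangle$ satisfy $A_1$ and $A_3$, with $EP(f,C)\ne\emptyset$. If $0\le\alpha_n\le\alpha$ and*
$$0<\lambda L\le\max\Big\{\frac{1-3\alpha}{2\sqrt2},\ \frac1{\alpha+10}\Big\},$$
*then the conclusions of Theorem 3.1(a) hold.*

*Proof.* By Theorem 3.1 we may assume $2\sqrt2\,\mu+3\alpha\le1$. We will apply Lemma 3.2 with $A=\alpha$. It suffices to show that the run is fast or that $\|m_n\|\ge\frac12\alpha_nD_n$ for all large $n$.

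Here $e_n=g_{n+1}-g_n$, and Lemma 3.1(ii) says that $\|r_n+\frac12e_n\|\le\frac12\|e_n\|$. Hence
$$Q_{n+1}\le\|\tfrac32g_{n+1}-\tfrac12g_n\|+\tfrac12\|e_n\|.$$
Put $X_n=\|e_n\|^2-\frac13\|g_n\|^2$. Using $(s+t)^2\le\frac43s^2+4t^2$ and
$$\|\tfrac32g_{n+1}-\tfrac12g_n\|^2=\tfrac32\|g_{n+1}\|^2-\tfrac12\|g_n\|^2+\tfrac34\|e_n\|^2,$$
we obtain
$$Q_{n+1}^2\le2\big(\|g_{n+1}\|^2+X_n\big).\tag{3.8}$$
Since $\|e_{n+1}\|\le\mu Q_{n+1}$ and $\mu^2\le1/8$, it follows that
$$X_{n+1}\le\tfrac14X_n-\tfrac1{12}\|g_{n+1}\|^2.$$
If $X_n>0$ for all $n\ge2$, then $X_n$, $g_n$ and $Q_n$ decay geometrically, and the run is fast. Otherwise $X_n\le0$ for all large $n$, and (3.8) gives, eventually,
$$\|e_n\|\le\sqrt2\,\mu\|g_n\|\le\tfrac12(1-3\alpha)\|g_n\|.\tag{3.9}$$

Fix a large $n$. Put $M=\|g_{n-1}\|$ and
$$b=r_{n-1}-g_{n-1}=\delta_n+\nu_n+e_{n-1}.$$
Then $d_n=b-\nu_{n-1}$, so (3.1) gives $\langle m_n,\delta_n\rangle\ge\alpha_n\langle b,\delta_n\rangle$. There are three cases.

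*Case 1: $\|\nu_n\|\le3\alpha M$.* By (3.9),
$$\|b-\delta_n\|\le3\alpha M+\|e_{n-1}\|\le M-\|e_{n-1}\|\le\|b\|.$$
Hence $\langle b,\delta_n\rangle\ge\frac12D_n^2$.

*Case 2: $D_n\ge2\|e_{n-1}\|$.* Then $\langle b,\delta_n\rangle\ge D_n^2-\|e_{n-1}\|D_n\ge\frac12D_n^2$.

*Case 3: $\|\nu_n\|>3\alpha M$ and $D_n<2\|e_{n-1}\|$.* By (3.9), $D_n<M$, $\|r_{n-1}\|\le M/2$, and
$$\|r_{n-2}\|\le\|e_{n-2}\|\le\|g_{n-2}\|-\|e_{n-2}\|\le M.$$
Since $y_{n-1}=P_C(x_{n-1}-g_{n-1})$ and $y_{n-2}\in C$,
$$\|y_{n-1}-x_{n-1}\|\le M+\operatorname{dist}(x_{n-1},C)\le M+\|r_{n-2}\|\le2M.$$
Thus $\|d_n\|\le\frac52M$, and $\|m_n\|\ge3\alpha M-\frac52\alpha_nM\ge\frac12\alpha_nD_n$.

The required bound on $\|m_n\|$ holds in each case. □

**Remark 3.1.** If $4c_1c_2\ge L^2$, the denominator in (1.1) is at least $2\sqrt2\,L(1-\alpha)$. The numerator is at most $(1-\alpha)(1-3\alpha)$. So for variational inequalities with these constants, Theorem 3.2 covers the entire range asserted in [14], without requiring $\alpha_n$ to be nondecreasing.

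## 4. A periodic orbit for a nonsmooth bifunction

We now show that Assumption 1 alone is insufficient. The example has the form
$$f(x,y)=\psi(\langle F(x),y-x\rangle),\qquad\psi(t)=\max\{t,200t\},\qquad C=\mathbb R^3.\tag{4.1}$$
We first prescribe a closed orbit and then construct $F$.

Write $x=(x',x'')\in\mathbb C\times\mathbb R$. Let $\varepsilon>0$ be sufficiently small. All constants in $O(\cdot)$ are absolute. Choose an even integer $N\ge\varepsilon^{-5}$ and put
$$a=\varepsilon^3,\qquad\sigma=\frac{\varepsilon a}{2+a^2},\qquad\omega=\frac{2\pi}N,\qquad Ux=(e^{i\omega}x',-x'').$$
Define the vectors
$$\begin{gathered}
s_0=d_1=(1,0),\qquad s_1=(1+\varepsilon,a),\qquad d_2=(1,a),\qquad d_3=s_1+\sigma(-a-i,1),\\
u=d_3+99d_2,\qquad\vartheta=\frac{\langle Us_0,u\rangle}{\|u\|^2}=\frac1{100}+O(\varepsilon),\qquad s_2=s_3=d_4=\vartheta u.
\end{gathered}$$
Extend them to all $n\in\mathbb Z$ by $s_{n+4}=Us_n$ and $d_{n+4}=Ud_n$. With $\Delta=d_1+d_2+d_3+d_4$, set
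$$x_0=(U-I)^{-1}\Delta,\qquad x_n=x_{n-1}+d_n\ \ (n\ge1),\qquad y_n=x_n+s_{n-1}\ \ (n\ge0).$$
Then $x_{n+4}=Ux_n$ and $y_{n+4}=Uy_n$. Since $U^N=I$, both sequences are $4N$-periodic.

**Lemma 4.1.** *Let $f$ be given by (4.1), where $F(y_n)=-s_n$ for all $n\ge0$. Take $\lambda=1$ and $x_{-1}=x_0$. For every sequence $\alpha_n>0$, Algorithm 1 started from $x_{-1},x_0,y_0$ generates the sequences $\{x_n\}$ and $\{y_n\}$ above. The subgradients $v_n$ are unique.*

*Proof.* We have $r_n=x_{n+1}-y_n=d_{n+1}-s_{n-1}$. We claim that for each $n$ there are $\beta_n\le0$ and $\zeta_n\in[1,200]$ with
$$\begin{gathered}
d_{n+1}=\zeta_ns_n+\beta_nd_n,\qquad\langle d_n,r_n\rangle=0,\\
\langle s_n,r_n\rangle\ge0,\qquad(\zeta_n-1)\langle s_n,r_n\rangle=0.
\end{gathered}\tag{4.2}$$
By symmetry, four checks suffice.

- For $n=1$, we have $r_1=(0,a)$. Take $(\zeta_1,\beta_1)=(1,-\varepsilon)$.
- For $n=2$, we have $r_2=\sigma(-a-i,1)\perp d_2$ and $\langle d_3,r_2\rangle=-\sigma\varepsilon a+\sigma^2(2+a^2)=0$. Hence $r_2\perp s_2$. Take $(\zeta_2,\beta_2)=(1/\vartheta,-99)$.
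- For $n=3$, we have $r_3=0$. Take $(\zeta_3,\beta_3)=(1,0)$.
- For $n=4$, we have $r_4=Us_0-\vartheta u\perp u$, so $r_4\perp d_4$ and $\langle s_4,r_4\rangle=\|r_4\|^2$. Take $(\zeta_4,\beta_4)=(1,0)$.

By (4.2), $\langle F(y_n),y_{n+1}-y_n\rangle=-\langle s_n,r_n+s_n\rangle<0$. So $f(y_n,\cdot)$ is differentiable at $y_{n+1}$, with gradient $v_n=-s_n$. Thus $y_{n+1}=x_{n+1}+s_n$ solves its subproblem. For $n\ge1$ the normal of $H_n$ is therefore $\alpha_nd_n$, so
$$H_n=\{z:\langle d_n,z-y_n\rangle\le0\}.$$

By (4.2), $x_{n+1}$ lies on the boundary of $H_n$, the vector $-\zeta_ns_n$ is a subgradient of $f(y_n,\cdot)$ at $x_{n+1}$, and
$$-\zeta_ns_n+x_{n+1}-w_n+(\alpha_n-\beta_n)d_n=0.$$
Since $\alpha_n-\beta_n>0$, these are the optimality conditions for $x_{n+1}$. For $n=0$ we have $w_0=x_0$ and $(\zeta_0,\beta_0)=(1,0)$, so $x_1$ is the required unconstrained minimizer. □

**Lemma 4.2.** *There is an $O(\varepsilon)$-Lipschitz map $F:\mathbb R^3\to\mathbb R^3$ with $F(0)=0$ and $F(y_n)=-s_n$ for all $n\ge0$, and a constant $\gamma>0$, such that for all $x,y$*
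$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2.$$

*Proof. Step 1: the position of the orbit.* Note that $\sigma=(\frac12+O(\varepsilon))\varepsilon^4$. We have $\Delta'=4+O(\varepsilon)$ and $\operatorname{Im}\Delta'=-(1+\vartheta)\sigma$. Thus $\Delta'=|\Delta'|e^{-i\eta}$ for a small angle $\eta>0$ with
$$\sigma/4\le\sin\eta\le\sigma/3.$$
It follows that
$$x_0'=-iRe^{-i(\eta+\omega/2)},\qquad R=\frac{|\Delta'|}{2\sin(\omega/2)}\ge\frac N2,\qquad x_0''=O(\varepsilon^3).$$
For $0\le n\le4$ we have $y_n'=x_0'+n+1+O(\varepsilon)$. Therefore, for these $n$,
$$|y_n'|=R+O(\varepsilon),\qquad y_n'/R=-ie^{-i\eta}+O(\varepsilon^5),\qquad y_n''=O(\varepsilon^3).\tag{4.3}$$
The argument of $y_n'$ increases by $(1+O(\varepsilon))/R$ at each step, and by $\omega$ over four steps. The $4N$ points of the orbit thus go once around the axis, at mutual distances at least $1-O(\varepsilon)$. In particular, the closed balls $B_n$ with centres $y_n$ and radius $1/3$, for $0\le n<4N$, are disjoint.

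*Step 2: definition of $F$.* Let $P$ be the projection of $\mathbb C$ onto the disc $|\xi|\le R-1$, and put
$$G_0(x)=\Big(\big(R^{-2}-iR^{-1}\cos\eta\big)x'+\sin\eta\,(x'-Px'),\ \varepsilon x''\Big).$$
This map is $O(\varepsilon)$-Lipschitz, commutes with $U$, and is strongly monotone with modulus $R^{-2}$. By (4.3), for $0\le n\le3$,
$$G_0(y_n)'=-e^{-i\eta}(\cos\eta+i\sin\eta)+O(\varepsilon^5)=-1+O(\varepsilon^5),\qquad G_0(y_n)''=O(\varepsilon^4).$$

Let $\ell_n=\operatorname{Re}s_n'=1+O(\varepsilon)$ for $0\le n\le3$, extended with period $4$. Put $b_n=-s_n/\ell_n-G_0(y_n)$, so that $b_{n+4}=Ub_n$. For $0\le n\le3$, $\operatorname{Im}s_n'$ is $0$ or $-\vartheta\sigma$. Hence, for all $n$,
$$|b_n'|\le\sigma/90,\qquad b_n''=O(\varepsilon^3).\tag{4.4}$$
With $\chi_n(x)=\max\{0,1-3\|x-y_n\|\}$ and sums over $0\le n<4N$, define
$$G=G_0+\sum\chi_nb_n,\qquad\phi=1+\sum(\ell_n-1)\chi_n,\qquad F=\phi G.$$
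Then $F(y_n)=-s_n$ and $F(0)=0$. Both $G$ and $\phi$ are $O(\varepsilon)$-Lipschitz. Moreover, $\phi=1+O(\varepsilon)$ everywhere, $\phi=1$ outside the balls, and $\|G\|\le2$ on the balls. So $F$ is $O(\varepsilon)$-Lipschitz.

*Step 3: strong pseudomonotonicity.* Fix $x$ and a unit vector $v$, and consider the Lipschitz function $h(t)=\langle G(x+tv),v\rangle$. We claim that
$$\dot h(t)\ge R^{-2}\quad\text{for almost every $t$ with }|h(t)|\le\tfrac12.\tag{4.5}$$
Outside the balls, this follows from the strong monotonicity of $G_0$.

Suppose that $z=x+tv\in B_n$. Let $v_r$ and $v_\theta$ be the components of $v'$ along $z'/|z'|$ and $iz'/|z'|$. Since $G(z)=(-iz'/|z'|,0)+O(\varepsilon)$, we have $h(t)=-v_\theta+O(\varepsilon)$. So $|h(t)|\le1/2$ implies
$$v_r^2+(v'')^2\ge\tfrac12.$$
As $|z'|>R-1$, the derivative of $I-P$ at $z'$ has eigenvalue $1$ in the radial direction and a positive eigenvalue in the tangential direction. By (4.4) and Young's inequality,
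$$\begin{aligned}
\dot h(t)&\ge\frac\sigma4v_r^2+\varepsilon(v'')^2-3|b_n'|-3|b_n''|\,|v''|\\
&\ge\frac\sigma4v_r^2+\frac\varepsilon2(v'')^2-\frac\sigma{30}-O(\varepsilon^5)\\
&\ge\frac\sigma8-\frac\sigma{30}-O(\varepsilon^5)\ \ge\ R^{-2}.
\end{aligned}$$
This proves (4.5).

Now suppose that $h(0)\ge0$ and $t\ge0$. By (4.5), $h(t)\ge\min\{R^{-2}t,\frac12\}$. Since $\|G-G_0\|\le1/4$ everywhere, we also have $h(t)\ge R^{-2}t-\frac12$. Together these give $h(t)\ge\frac12R^{-2}t$. As $\phi\ge1/2$, the lemma holds with $\gamma=1/(4R^2)$. □

**Theorem 4.1.** *Let $\lambda,c_1,c_2>0$ be arbitrary and let $C=\mathbb R^3$. There are a bifunction $f$ and starting points with the following properties.*

(i) *The bifunction $f$ satisfies Assumption 1 with the constants $c_1,c_2$. It is strongly pseudomonotone, and $EP(f,C)=\{0\}$.*

(ii) *For every sequence $\alpha_n>0$, Algorithm 1 generates the same nonconstant periodic sequences $\{x_n\}$ and $\{y_n\}$.*

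*In particular, [14, Theorem 3.1] fails for every constant inertial parameter in $(0,\sqrt5-2)$ and every step size allowed by (1.1).*

*Proof.* Define $f$ by (4.1), using $F/\lambda$ in place of $F$, where $F$ comes from Lemma 4.2. Since $\psi$ is positively homogeneous, Lemma 4.1 gives (ii). The stopping test of [14] requires $y_n=y_{n-1}$, so it is never triggered.

The bifunction is continuous, convex in its second argument, and zero on the diagonal. The function $\psi$ preserves signs and equals the identity on $(-\infty,0]$. Hence Lemma 4.2 gives strong pseudomonotonicity, and $0$ is the unique solution.

Finally, $\psi$ is subadditive and $\psi(t)\le200|t|$. Therefore
$$f(x,z)-f(x,y)-f(y,z)\le\frac{200}\lambda\|F(x)-F(y)\|\,\|z-y\|\le\frac{O(\varepsilon)}\lambda\big(\|x-y\|^2+\|y-z\|^2\big).$$
For sufficiently small $\varepsilon$ this is $A_2$ with the prescribed constants. □

**Remark 4.1.** The sequence $\alpha_n$ in Theorem 4.1 may tend to zero arbitrarily fast, so summability of the inertial terms does not restore convergence. On the other hand, replace $\psi$ by the identity. This changes neither the sign of $f$ nor the solution. By Theorem 3.1(b), Algorithm 1 then converges R-linearly for every sequence $\alpha_n\ge0$. The cycle is thus caused by the kink of $\psi$.

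## 5. Conclusion

For smooth pseudomonotone problems, the tilt of the half-space limits the effective inertia. Algorithm 1 then converges with any bounded nonnegative inertial sequence, provided $\lambda L\le1/(\alpha+10)$. Under the Lipschitz-type condition alone, the same tilt can produce a cycle for every step size and every positive inertial sequence.

We do not claim that the constants in Section 3 are optimal. We also leave open whether the step size must decrease with $\alpha$ when $C$ is not affine, and whether the method can diverge with small steps for a nonsmooth *monotone* bifunction.
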